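# Extreme quantile information in the single-index model: minimax exponents for errors with a singular endpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile averaging estimates the index of a location-scale single-index model at the rate $n^{-1/2}$. We obtain faster rates when the error density is of order $y^{\alpha-1}$ at distance $y$ from the lower endpoint of its support, $0<\alpha<2$. We assume location and scale functions of known smoothness $s\ge2$, a nonconstant boundary curve, a regular design and a preliminary estimator with rate $n^{-1/4}$. With $h_n=n^{-1/(1+\alpha s)}$, an estimator that does not know $\alpha$ attains the rate $h_n^{s+1/2}$ for $\alpha\ge1/2$ and the faster rate $h_n^{s+1/(1+2\alpha)}$ for $\alpha<1/2$. Under global regularity conditions that admit Gamma and Weibull errors, no estimator does better, apart from a possible factor $\sqrt{\log n}$ at $\alpha=1/2$. If the errors have finite Fisher information, the procedure returns the quantile averaging estimator with probability tending to one.

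## 1 Introduction

Consider $n$ iid observations from the model

$$Y=g_0(X^\top\beta_0)+\sigma_0(X^\top\beta_0)\epsilon,\tag{1}$$

in which $\epsilon\sim F$ is independent of $X$, and $g_0$, $\sigma_0>0$ and $F$ are unknown. Following Zhao and Xiao (2014), Parker (2013) estimates $\beta_0$ by a weighted average of single-index quantile regressions. His Theorem 2 states that this quantile averaging estimator (QAE) is asymptotically normal at the rate $n^{-1/2}$. Work on semiparametric efficiency optimizes the variance at the same rate; see Delecroix et al. (2003), Ma and Zhu (2013) and, recently, Xu et al. (2026).

Parker's quantile levels stay away from 0 and 1, and his tail condition excludes errors that accumulate at an endpoint. For such errors the extreme quantiles carry almost all the information about $\beta_0$. Suppose that the error density is of order $y^{\alpha-1}$ at distance $y$ from its lower endpoint, $0<\alpha<2$, and that $g_0$ and $\sigma_0$ have smoothness $s\ge2$. Under the conditions of Section 3 we improve $n^{-1/2}$ to

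$$r_n=h_n^{\,s+\max\{1/2,\ 1/(1+2\alpha)\}},\qquad h_n=n^{-1/(1+\alpha s)}.\tag{2}$$

Under further global conditions we prove a matching lower bound. There is no logarithmic gap unless $\alpha=1/2$.

The main finding is the change of regime at $\alpha=1/2$, which only unbounded densities can exhibit. Here is a heuristic explanation. Put $h=h_n$ and $t=h^s$. A window of index values of length $h$ contains about one observation within $t$ of the lower boundary of the data. It therefore determines $\beta_0$ to within $t$, and averaging $1/h$ windows gives $t\sqrt h$. With probability about $\lambda^{1+2\alpha}$, however, a window contains two observations that are within $\lambda t$ of the boundary and whose indices differ by less than $\lambda h$. The slope of the boundary is known to within $t/h$, so this pair determines a linear combination of the coefficients to within $\lambda t$. The best pairs in the sample have $\lambda\approx h^{1/(1+2\alpha)}$, and they beat the average when $\alpha<1/2$.

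For linear models, fast rates from extreme regression quantiles are studied by Smith (1994) and Chernozhukov (2005). Wang and Gao (2026) and Compton and Schramm (2026) adapt to unknown symmetric log-concave errors in location and linear models. With an observed regressor, the boundary curve can be estimated at the rate $h_n^s$ (Hall and Van Keilegom, 2009; Jirak et al., 2014; Drees et al., 2019), and we use the local polynomial estimator of these papers.

The closest result we know is that of Reiß and Selk (2017), with antecedents in Korostelev and Tsybakov (1993). For $\alpha=1$ and $s\le1$ they obtain the minimax rate $h_n^{s+1/2}$ for linear functionals of a boundary curve. Thus the first branch of (2) has a known counterpart. We are not aware of earlier work giving the second branch, or a sharp lower bound for the index when the error density is unbounded.

## 2 The estimators

Write $X=(T,Z^\top)^\top$ with $Z\in\mathbb R^d$, and normalize $\beta=(1,\theta^\top)^\top$. Let $U_\theta=T+Z^\top\theta$ and $U=U_{\theta_0}$. If $F$ has a finite lower endpoint $e$, then

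$$Y=q(U)+\sigma_0(U)D,\qquad q=g_0+e\sigma_0,\qquad D=\epsilon-e\ge0.$$

The boundary curve $q$ is the conditional quantile of level zero. We use only one interval of index values, rescaled to be $[0,1]$.

Each step below takes a current estimate $\tilde\theta$ and a bandwidth $h$. Put $t=h^s$ and $\tilde U_i=T_i+Z_i^\top\tilde\theta$. Divide $[0,1]$ into $\lceil1/h\rceil$ equal *windows* $I_j$, and write $i\in I_j$ when $\tilde U_i\in I_j$. Observations outside the windows are ignored.

### 2.1 The boundary curve

Using one subsample, define $\hat q$ on $I_j$ as a solution of

$$\max_P\int_{I_j}P(u)\,du\quad\text{subject to}\quad P(\tilde U_i)\le Y_i\ \text{ for all } i\in I_j,\tag{3}$$

over polynomials of degree less than $s$. If there is no solution, set $\hat q=0$ on $I_j$. On a second subsample, form the linearized residuals

$$W_i(\theta)=Y_i-\hat q(\tilde U_i)-\xi_i^\top(\theta-\tilde\theta),\qquad \xi_i=\hat q'(\tilde U_i)Z_i.$$

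### 2.2 Averaging over windows

Let $\bar W_j(\theta)$ be the mean residual in $I_j$. The *window step* minimizes the convex function

$$\mathcal L(\theta)=\sum_j\log\sum_{i\in I_j}\exp\left(\frac{\bar W_j(\theta)-W_i(\theta)}{t}\right)\tag{4}$$

over $|\theta-\tilde\theta|\le t$, omitting empty windows. Each term is a smoothed distance between the mean residual and the smallest one.

### 2.3 Close pairs

Given $\lambda\in(0,1)$, divide every window into $\lceil1/\lambda\rceil$ equal *cells*. Retain observation $i$ if $W_i(\tilde\theta)\le t/\sqrt h$, and let $\mathcal P$ be the set of unordered pairs of retained observations that share a cell. With $K(y)=(1-|y|)_+$, define

$$S_x(\theta)=\sum_{\{i,l\}\in\mathcal P}K\left(\frac{W_i(\theta)-W_l(\theta)}x\right).\tag{5}$$

The *pair step* starts at $\tilde\theta$. For $x=t,t/2,t/4,\dots$, as long as $x\ge\lambda t$, it moves to a maximizer of $S_x$ within distance $x$ of its present position. The functions $W_i$ and the set $\mathcal P$ stay fixed throughout. Differencing pairs to remove a nuisance component is an old idea (Honoré and Powell, 1994; Yatchew, 1997).

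### 2.4 Estimation details

Let $m$ be the smallest integer with $(1+1/(3s))^{m-1}\ge5s$. Split the sample into $2m+4$ parts of nearly equal size, and use each part once. Let $\hat\theta_{QAE}$ be the QAE computed from the full sample. The estimator $\hat\theta$ is obtained as follows, with all optimizers selected measurably.

1. Compute a preliminary estimate $\tilde\theta$.
2. Form windows with bandwidth $b=n^{-1/5}$. Let $\hat p$ be the fraction of the subsample that lies in a window and has $Y_i$ within $b$ of the smallest response in that window. Put $\hat\alpha=\log\hat p/\log b$. If $\hat\alpha\ge2-(\log n)^{-1/2}$, return $\hat\theta_{QAE}$.
3. Put $\hat h=n^{-1/(1+\hat\alpha s)}$. For $k=1,\dots,m$, update $\tilde\theta$ by a window step with bandwidth
$$h_{(k)}=\max\left\{\hat h,\ n^{-(1+1/(3s))^{k-1}/(5s)}\right\}.$$
4. If $\hat\alpha<1/2-(\log n)^{-1/2}$, update $\tilde\theta$ by a pair step with $h=\hat h$ and $\lambda=\hat h^{1/(1+2\hat\alpha)}$.
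5. Return the current estimate.

## 3 Asymptotic results

Let $\|\cdot\|_s$ be the Hölder norm of order $s$. For integer $s$ it controls the Lipschitz constant of the derivative of order $s-1$. Fix a constant $L$ and an open interval $\mathcal I\supset[0,1]$. The first conditions concern smoothness, the design and the starting value.

**A1** For a known $s\ge2$, we have $\|g_0\|_s\le L$, $\|\sigma_0\|_s\le L$ and $\sigma_0\ge1/L$ on $\mathcal I$.

**A2** $|Z|\le L$. On $\mathcal I$, the law of $U$ given $Z=z$ has a density $p(u|z)\le L$ that is $L$-Lipschitz in $u$. For $u\in\mathcal I$, the density of $U$ is at least $1/L$ and $\operatorname{Var}(Z|U=u)\succeq I_d/L$.

**A3** The preliminary estimator satisfies $\tilde\theta-\theta_0=O_P(n^{-1/4})$.

The vector $Z$ may be discrete. Any root-$n$ estimator satisfies A3, and Appendix B constructs a preliminary estimator directly. The next conditions describe the endpoint.

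**B1** $F$ has a finite lower endpoint $e$. On $[e,e+1/L]$ it has a density with $y^{\alpha-1}/L\le f(e+y)\le Ly^{\alpha-1}$, for some $\alpha\in(0,2)$.

**B2** $\max_{[0,1]}|q'|\ge1/L$.

These conditions place no restriction on $F$ away from $e$. An upper endpoint is handled by changing the sign of $Y$.

### 3.1 Nonparametric part

The first lemma adapts the known analysis of (3) to an estimated index. Define

$$A_j=t^{-1}\sup_{I_j}\big(|\hat q-q|+h|\hat q'-q'|\big),\qquad \Lambda=(\log n)^{2/\alpha}.$$

**Lemma 1.** *Assume A1, A2 and B1. Let $h$ and $\tilde\theta$ be nonrandom, with $c_0h_n\le h\le n^{-1/(5s)}$ for some $c_0>0$ and $|\tilde\theta-\theta_0|\le t$. There are $c,C>0$ such that, for large $n$,*

$$P(A_j>Ca)\le C\exp(-ca^\alpha),\qquad 1\le a\le\Lambda.$$

*Consequently $\max_jA_j\le C\Lambda$ with probability tending to one, and $h\sum_jA_j=O_P(1)$.*

### 3.2 Parametric part

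The two steps give the two branches of (2).

**Lemma 2.** *Under B2 and the conditions of Lemma 1, the window step has error $O_P(h^{s+1/2})$.*

**Lemma 3.** *Under B2 and the conditions of Lemma 1, suppose that $\alpha<1/2$, $h\asymp h_n$ and $\lambda\asymp h_n^{1/(1+2\alpha)}$. Then the pair step has error $O_P(\lambda h^s)$.*

**Theorem 1.** *Assume A1–A3.*

*(a) If B1 and B2 hold, then*

$$\hat\theta-\theta_0=O_P(r_n).$$

*This bound is uniform over models that share $L,s,\alpha,d,\mathcal I$ and satisfy A3 uniformly. Moreover, let $\hat\beta=(1,\hat\theta^\top)^\top$ and let $\hat q$ be the last boundary estimate. Then $\hat q(x^\top\hat\beta)-q(x^\top\beta_0)=O_P(h_n^s)$ for each $x$ with $x^\top\beta_0\in(0,1)$.*

*(b) If instead $F$ has finite Fisher information for location, then $P(\hat\theta=\hat\theta_{QAE})\to1$.*

By (b), $\hat\theta$ inherits any limit distribution of the QAE when the Fisher information is finite. The proof uses no property of the QAE, so an efficient estimator may be substituted for it.

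A lower bound must account for all the observations, and so it needs global conditions.

**C1** $X$ is bounded, and $T$ has a bounded conditional density given $Z$. The functions $g_0$ and $\sigma_0>0$ are continuously differentiable on $\mathbb R$.

**C2** $F$ has a density $f$ that is positive and continuously differentiable on $(e,e')$ and zero elsewhere, where $-\infty<e<e'\le\infty$. At small distance $y$ from a finite endpoint, $f\le Ly^{\alpha-1}$ and $|f'/f|\le L/y$. If $e'=\infty$, then $\int_{e+1}^\infty(1+y^2)f'(y)^2/f(y)\,dy<\infty$.

Let $P_{\theta,g}$ denote model (1) with $\sigma_0$, $F$ and the law of $X$ held fixed, and put

$$\mathcal N_n(\kappa)=\{(\theta,g):|\theta-\theta_0|\le n^{-1/2},\ \|g-g_0\|_s\le\kappa\}.$$

**Theorem 2.** *Assume C1 and C2 with $0<\alpha<2$, and let $s\ge2$. Put $\underline r_n=r_n$ if $\alpha\ne1/2$, and $\underline r_n=r_n/\sqrt{\log n}$ if $\alpha=1/2$. For every $\kappa>0$ there is $c>0$ such that, for large $n$,*

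$$\inf_{\check\theta}\ \sup_{(\theta,g)\in\mathcal N_n(\kappa)}P_{\theta,g}\big(|\check\theta-\theta|\ge c\,\underline r_n\big)\ge\frac14.$$

*The infimum is over all estimators, including those that know $\sigma_0$, $F$ and the law of $X$.*

**Corollary 1.** *Assume A1, A2, B1, B2, C1 and C2, with $\alpha\neq1/2$. For small $\kappa>0$, the minimax rate in probability for $\theta$ over $\mathcal N_n(\kappa)$ is $r_n$.*

## 4 Examples

The Gamma and Weibull laws with shape $\alpha\in(0,2)$ satisfy B1 and C2, as does the Beta$(\alpha,\alpha')$ law with $\alpha'\ge\alpha$. Take $s=2$, the order of smoothness in Parker (2013). Then $r_n=n^{-5/(2+4\alpha)}$ for $\alpha\ge1/2$, and $r_n=n^{-(3+4\alpha)/(1+2\alpha)^2}$ for $\alpha<1/2$.

| Error law | $\alpha$ | $r_n$ |
|---|---|---|
| $\chi^2_3$ | $3/2$ | $n^{-5/8}$ |
| uniform, exponential | $1$ | $n^{-5/6}$ |
| Weibull with shape $3/4$ | $3/4$ | $n^{-1}$ |
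| $\chi^2_1$ | $1/2$ | $n^{-5/4}$ |
| fourth power of a standard normal | $1/4$ | $n^{-16/9}$ |

Up to location and scale, the last law appears in the simulations of Kong and Xia (2008). For it, the bound for the window step alone is $n^{-5/3}$.

## 5 Conclusion

Under the conditions above, the optimal exponent for the index is given by (2) for every $\alpha\in(0,2)$. It is attained by averaging many windows when $\alpha\ge1/2$, and by locating a few close pairs when $\alpha<1/2$. At $\alpha=1/2$ our bounds differ by $\sqrt{\log n}$. We have not treated unknown $s$ or derived a limit distribution under B1. The sample splitting is designed for the proofs, and we make no claim about finite-sample performance.

## A Mathematical proofs

Throughout, $n$ is large and $c,C$ are positive constants that may change between occurrences. In the upper bounds they depend only on $L,s,\alpha,d,\mathcal I$ and the constants in the conditions on $h$ and $\lambda$. The arguments therefore allow the model to vary with $n$. Each step is analysed conditionally on the subsamples used before it.

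The density of $\tilde U$ given $Z=z$ is $p(u+z^\top(\theta_0-\tilde\theta)|z)$. When $\tilde\theta-\theta_0=o(1)$, A2 thus implies that on $[0,1]$

$$c\le f_{\tilde U}\le C,\qquad E[Z|\tilde U=u]\text{ is }C\text{-Lipschitz},\qquad\operatorname{Var}(Z|\tilde U=u)\succeq cI_d.\tag{6}$$

By A1 and B2 there is an interval $I^*\subset[0,1]$, of length at least $c$, on which $|q'|\ge c$.

**Proof of Lemma 1.** For $i\in I_j$ we have $Y_i\ge q(U_i)\ge q(\tilde U_i)-Ct$. Lowering a Taylor polynomial of $q$ by $Ct$ therefore gives a feasible $P_0$ with $|P_0-q|+h|P_0'-q'|\le Ct$ on $I_j$.

Let $P$ be feasible with $\int_{I_j}P\ge\int_{I_j}P_0$, and put $R=P-P_0$. Equivalence of norms on polynomials gives

$$\sup_{I_j}R\ge\frac1{2|I_j|}\int_{I_j}|R|\ge c\|R\|_\infty,\qquad\|R'\|_\infty\le C\|R\|_\infty/h.$$

Divide $I_j$ into $k_0$ equal pieces, with $k_0$ large and depending only on $s$. Then $R\ge c\|R\|_\infty/2$ on one whole piece.

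If every piece holds an observation with $D_i\le at$, feasibility forces $\|R\|_\infty\le Cat$. In that case (3) has a solution by compactness, and $A_j\le Ca$. Since $nht^\alpha\ge c$, the probability that some piece lacks such an observation is at most $k_0\exp(-cnh(at)^\alpha)\le k_0\exp(-ca^\alpha)$. The last two assertions follow from a union bound and from $E\min(A_j,C\Lambda)\le C$. ∎

In the next two proofs we work on the event $\max_jA_j\le C\Lambda$. Since $t\le h^2$, we then have $|\hat q'-q'|\le C\Lambda h$ and $|\xi_i|\le C$. Write $v=\theta-\theta_0$. Expanding $q$ and $\sigma_0$ about $\tilde U_i$ gives

$$W_i(\theta)=W_i^0-\xi_i^\top v+R_i,\qquad |R_i|\le Ct(\Lambda h+D_i),\tag{7}$$

where $W_i^0=(q-\hat q)(\tilde U_i)+\sigma_0(\tilde U_i)D_i$ and $R_i$ does not depend on $\theta$.

**Proof of Lemma 2.** Let $n_j$ be the number of observations in $I_j$. Within each window, let $w_i(\theta)$ and $w_i^0$ be probability weights proportional to $\exp(-W_i(\theta)/t)$ and $\exp(-W_i^0/t)$. Then

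$$t\nabla\mathcal L=\sum_j\sum_{i\in I_j}(w_i-n_j^{-1})\xi_i,\qquad t^2\nabla^2\mathcal L=\sum_j\sum_{i<l\in I_j}w_iw_l(\xi_i-\xi_l)(\xi_i-\xi_l)^\top.\tag{8}$$

With probability tending to one, every window has an observation with $D_i\le\Lambda t$. The observations with $D_i>h$ then have total weight at most $n\exp(C\Lambda-ch/t)=o(h)$ under both $w(\theta_0)$ and $w^0$. The others have $|R_i|/t\le C\Lambda h$. Hence $\sum_{i\in I_j}|w_i(\theta_0)-w_i^0|\le C\Lambda h$, and replacing $w(\theta_0)$ by $w^0$ changes each expression in (8) by $O(\Lambda)$. Make this replacement.

Condition on all $(\tilde U_i,\epsilon_i)$. The $w_i^0$ are then fixed, and the $Z_i$ are independent and obey (6). The contributions of different windows to (8) are bounded and independent, so both sums lie within $O_P(h^{-1/2})$ of their conditional means.

In each window the coefficients $w_i^0-n_j^{-1}$ sum to zero, their absolute values sum to at most 2, and $E[\xi_i|\tilde U_i]$ varies by at most $C\Lambda h$. The conditional mean of the first sum is therefore $O(\Lambda)$, and

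$$t\nabla\mathcal L(\theta_0)=O_P(h^{-1/2}).\tag{9}$$

Fix $\varepsilon>0$. Call a window in $I^*$ good if $A_j\le a$ and it has two observations with $D_i\le at$. For a large constant $a$, each window in $I^*$ fails to be good with probability at most $\varepsilon$. By Markov's inequality, at least half are good with probability at least $1-2\varepsilon$.

In a good window the two smallest $W_i^0$ differ by at most $Cat$. Thus $\max_iw_i^0\le(1+\exp(-Ca))^{-1}$, and

$$\sum_{i<l}w_i^0w_l^0\ge\tfrac12\big(1-\max_iw_i^0\big)\ge c_a>0.$$

Also $\operatorname{Var}(\xi_i|\tilde U_i)\succeq cI_d$ there. Other windows contribute positive semidefinite matrices. After decreasing $c_a$, it follows that $t^2\nabla^2\mathcal L(\theta_0)\succeq c_ah^{-1}I_d$ with probability at least $1-2\varepsilon-o(1)$.

For $|v|\le2t$ we have $w_i(\theta)\ge cw_i(\theta_0)$, so this bound extends, with a smaller constant, to the whole ball. The minimizer lies in that ball, and its value is at most $\mathcal L(\theta_0)$. By strong convexity and (9), its error is at most $C_aht^2|\nabla\mathcal L(\theta_0)|=O_P(t\sqrt h)$. ∎

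**Proof of Lemma 3.** Put $\eta=\lambda t$ and $t'=t/\sqrt h$. For $\eta\le x\le t$, define

$$\mu_x=(x/\eta)^{2\alpha}\asymp n^2\lambda h\,x^{2\alpha}.$$

All bounds below are uniform in such $x$ and in $|v|\le2x$.

*Step 1: differences of residuals.* We have $W_i(\tilde\theta)=\sigma_0(U_i)D_i+O(\Lambda t)$. An observation is therefore retained if $D_i\le ct'$, and only if $D_i\le Ct'$. For a pair in $\mathcal P$, the remainders in (7) are $O(\Lambda th)=o(\eta)$, and $|\sigma_0(\tilde U_i)-\sigma_0(\tilde U_l)|D_l\le C\lambda ht'=o(\eta)$. With $\sigma=\sigma_0(\tilde U_i)$, it follows that

$$W_i(\theta)-W_l(\theta)=\sigma(D_i-D_l)+\Delta_{il}-(\xi_i-\xi_l)^\top v+o(\eta).\tag{10}$$

Here $\Delta_{il}=(q-\hat q)(\tilde U_i)-(q-\hat q)(\tilde U_l)$ depends on the pair only through its covariates, and $|\Delta_{il}|\le CA_j\eta$ in window $j$.

Let $\nu$ be the law of $D$ restricted to $[0,1/L]$. By B1, $\nu[kx,(k+1)x]\le Cx^\alpha(k+1)^{\alpha-1}$ for integers $k\ge0$. The series $\sum_k(k+1)^{2\alpha-2}$ converges because $\alpha<1/2$. By the Cauchy–Schwarz inequality, uniformly in $a\in\mathbb R$,

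$$\nu[a,a+Cx]\le Cx^\alpha,\qquad(\nu\otimes\nu)\{|\sigma(y-y')+a|\le Cx\}\le Cx^{2\alpha}.\tag{11}$$

If the second event is further restricted by $\max(y,y')\ge ct'$, one factor in the Cauchy–Schwarz bound involves only a tail of the series. Since $t'/x\to\infty$, the bound then becomes $o(x^{2\alpha})$.

*Step 2: the mean.* Define

$$\Phi(a)=\iint K\left(\frac{\sigma(y-y')+a}x\right)\nu(dy)\,\nu(dy').$$

By (11), $\Phi$ is $Cx^{2\alpha-1}$-Lipschitz. By Step 1, two observations in the same cell contribute to $S_x(\theta)$, given their covariates, an expected amount

$$\Phi\big(\Delta_{il}-(\xi_i-\xi_l)^\top v\big)+o(x^{2\alpha}).$$

Put $G(y)=\nu\{y':y\le\sigma y'\le y+x\}$. Then $\Phi(a)=x^{-1}\int G(y)G(y+a)\,dy$, so

$$\Phi(0)-\Phi(a)=\frac1{2x}\int\big(G(y+|a|)-G(y)\big)^2dy\ge\frac cx\min(|a|,x)^{1+2\alpha}.\tag{12}$$

For the inequality, take $y=w-x-|a|$ with $0<w<\min(|a|,x)$. Then $G(y)=0$ and $G(y+|a|)=\nu[0,w/\sigma]\ge cw^\alpha$.

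Now let $x/2\le|v|\le2x$. Given $\tilde U_i,\tilde U_l\in I^*$, the variable $a=(\xi_i-\xi_l)^\top v$ satisfies $|a|\le Cx$ and $Ea^2\ge cx^2$, by (6). The expectation of (12) is therefore at least $cx^{2\alpha}$. Outside $I^*$ it is nonnegative. Two given observations share a cell of a given window with probability of order $\lambda h^2$. Summing over pairs and windows gives

$$ES_x(\theta_0)-ES_x(\theta)\ge\mu_x\Big(c-\frac{C\eta}x\,h\sum_jA_j-o(1)\Big).$$

Fix $\varepsilon>0$. By Lemma 1, outside an event of probability $\varepsilon$ determined by $\hat q$, the right side is at least $c\mu_x/2$ for all $x\ge B\eta$, provided the constant $B$ is large enough.

*Step 3: fluctuations.* Let $N_x$ count the pairs in $\mathcal P$ with $|W_i(\theta_0)-W_l(\theta_0)|\le C_1x$. Choose $C_1$ so that this includes every pair contributing to $S_x$ on $|v|\le2x$. On that ball, $S_x$ is $(CN_x/x)$-Lipschitz.

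By (10) and (11), $EN_x\le C\mu_x$. The expected number of ways in which two counted pairs share one observation is at most $C\mu_x\cdot n\lambda hx^\alpha\le C\mu_x$. Disjoint pairs are independent, so $N_x$ and $S_x(\theta)$ have variances at most $C\mu_x$.

Apply Chebyshev's inequality to $N_x$, to $S_x(\theta_0)$, and to $S_x$ on a $c_1x$-net of the annulus $x/2\le|v|\le2x$. Here $c_1$ is a small constant, so the net has bounded size. For $x\ge B\eta$ we find that, with probability at least $1-C/\mu_x$,

$$S_x(\theta)<S_x(\theta_0)\quad\text{whenever }x/2\le|\theta-\theta_0|\le2x.\tag{13}$$

*Step 4: iteration.* Summing a geometric series, (13) holds at all scales $x=2^{-k}t\ge B\eta$ with probability at least $1-CB^{-2\alpha}$. If the present position is within $x$ of $\theta_0$, then (13) puts the next within $x/2$. The initial position is within $t$. The moves at scales below $B\eta$ have total length at most $2B\eta$, so the final error is at most $3B\eta$. Taking $\varepsilon$ small and $B$ large proves the lemma. ∎

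**Proof of Theorem 1.** (a) We first show that, with probability tending to one,

$$cb^\alpha\le\hat p\le Cb^\alpha.\tag{14}$$

The preliminary error is $o_P(b)$. Let $u_j$ minimize $q$ on the closure of $I_j$. All responses in $I_j$ are at least $q(u_j)-o_P(b)$, uniformly in $j$. An observation in $I_j$ with $|\tilde U_i-u_j|\le cb$ and $D_i\le cb$ is therefore counted, if $c$ is small.

Conversely, $nb^{1+\alpha}\ge n^{2/5}$, so with probability tending to one every window has an observation with $D_i\le b$. Every counted observation then has $D_i\le Cb$. Both comparison counts are binomial with means of order $nb^\alpha\to\infty$, which proves (14).

Thus $|\hat\alpha-\alpha|\le C/\log n$. It follows that $\hat h\asymp h_n$ and $\lambda\asymp h_n^{1/(1+2\alpha)}$, that the algorithm does not stop at step 2, and that it takes the pair step exactly when $\alpha<1/2$.

The preliminary error is $o_P(h_{(1)}^s)$, since $h_{(1)}^s=n^{-1/5}$. If the input of round $k$ has error $o_P(h_{(k)}^s)$, Lemma 2 shows that its output has error $O_P(h_{(k)}^{s+1/2})$. This is $o_P(h_{(k+1)}^s)$, because $h_{(k+1)}^s\ge h_{(k)}^{s+1/3}$. The choice of $m$ gives $h_{(m)}=\hat h$, so the error after step 3 is $O_P(h_n^{s+1/2})$. For $\alpha<1/2$, Lemma 3 now gives $O_P(r_n)$.

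Finally, with probability tending to one, $x^\top\hat\beta$ lies in the window of $x^\top\beta_0$ or in an adjacent one. Lemma 1 for these three windows and the Lipschitz continuity of $q$ give the claim about $\hat q$.

(b) Let $I_F$ be the Fisher information. The Cauchy–Schwarz inequality gives $f(y)=\int_{-\infty}^yf'\le(I_FF(y))^{1/2}$, so $\sqrt F$ is Lipschitz. Hence $F(y+z)\le2F(y)+I_Fz^2/2$.

Since $\sigma_0\ge1/L$, mixing over covariates shows that the continuous distribution function $H$ of $Y$ within a window satisfies $H(y+b)\le2H(y)+CI_Fb^2$. Apply this at the minimum of the other responses in a window with $n_j$ observations. Each observation is counted with probability at most $2/n_j+CI_Fb^2$. Hence $E\hat p\le C/(nb)+CI_Fb^2=O(b^2)$. By Markov's inequality,

$$P\big(\hat\alpha<2-(\log n)^{-1/2}\big)\le O\big(b^{1/\sqrt{\log n}}\big)+o(1)\to0.\qquad∎$$

The lower bound rests on a lemma about fitting a polynomial to points of very unequal precision.

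**Lemma 4.** *Let $0<\alpha<2$, and let $(x_i,\rho_i)\in\mathbb R\times(0,\infty)$, $i\le n$, be independent. Suppose that*

$$P(x_i\in B,\ \rho_i\le r)\le C_0|B|r^\alpha/n\tag{15}$$

*for all Borel sets $B$ and all $r>0$. Discard the points with $|x_i|>1$. There is a linear map $z\mapsto P_z$, determined by the remaining points and taking values in the polynomials of degree at most $M$, such that*

$$\sup_{[-1,1]}|P_z|+\Big(\sum_i\frac{(z_i-P_z(x_i))^2}{\rho_i^2}\Big)^{1/2}\le\Gamma\max_i|z_i|\quad\text{for all }z,$$

*where $P(\Gamma>y)\le Cy^{-1-2\alpha}$. The constants $M$ and $C$ depend only on $\alpha$ and $C_0$.*

**Proof of Lemma 4.** The $x_i$ are almost surely distinct. Among the points with $\rho_i\le1$, let $\mathcal S$ consist of the $M$ with the smallest $\rho_i$, or of all of them if there are fewer. Break ties by index. Put $V^2=1+\sum_{i\notin\mathcal S}\rho_i^{-2}$.

Any prescribed moment of $V$ is bounded once $M$ is large. Indeed, $N=\#\{i:\rho_i\le1\}$ and $\sum_{\rho_i>1}\rho_i^{-2}$ are sums of independent $[0,1]$-valued variables. Their means are bounded, by (15) and $\alpha<2$, and hence so are all their moments. The remaining terms total at most $N\rho_{(M+1)}^{-2}$, where the order statistic satisfies $P(\rho_{(M+1)}\le r)\le(Cr^\alpha)^{M+1}$.

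If $\mathcal S$ is empty, take $P_z=0$ and $\Gamma=V$. Otherwise let $o\in\mathcal S$ have the smallest $\rho_i$, and take

$$P_z=z_o+\sum_{i\in\mathcal S\setminus\{o\}}(z_i-z_o)Q_i,$$

with polynomials $Q_i$ to be chosen. By the triangle inequality we may take $\Gamma=3V+2\sum_i\Gamma_i$, where

$$\Gamma_i=\|Q_i\|_\infty+\Big(\sum_l\rho_l^{-2}\big(1\{l=i\}-Q_i(x_l)\big)^2\Big)^{1/2}.$$

We use the better of two choices. The choice $Q_i=0$ gives $\Gamma_i=1/\rho_i$. The other is

$$Q_i(x)=\prod_{l\in\mathcal S_i}\frac{x-x_l}{x_i-x_l},\qquad\mathcal S_i=\{o\}\cup\{l\in\mathcal S:\rho_l<|x_l-x_i|\}.$$

It gives $\Gamma_i\le\|Q_i\|_\infty\big(2V+\sum_{l\in\mathcal S\setminus(\mathcal S_i\cup\{i\})}\rho_l^{-1}\big)$. Therefore

$$\Gamma_i\le\min\left\{\frac1{\rho_i},\ \frac{CV\Pi_{io}}{|x_i-x_o|}\right\},\qquad\Pi_{io}=\prod_{l\ne i,o:\ \rho_l\le1}\frac2{\max(\rho_l,|x_l-x_i|)}.\tag{16}$$

Here we used that every factor of $\Pi_{io}$ is at least one.

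Fix an ordered pair of indices $(i,o)$. Define $V'$ like $V$, but from the other points and with $M-2$ in place of $M$. If $i,o\in\mathcal S$, then $V=V'$. By (15), for fixed $x_i$,

$$\sum_{l\ne i,o}P\big(\max(\rho_l,|x_l-x_i|)\le r\big)\le Cr^{1+\alpha}.$$

Independence and the inequality $1+y\le\exp(y)$ then give $E[\Pi_{io}^{1+\alpha/2}|x_i]\le C$. For large $M$, Hölder's inequality gives $E[V'\Pi_{io}|x_i,\rho_i]\le C$.

If $\Gamma_i>y$, then (16) forces $\rho_o\le\rho_i<1/y$ and $|x_o-x_i|<CV'\Pi_{io}/y$. Integrate first over point $o$ using (15), then over the other points, and finally over point $i$. The probability is at most $Cn^{-2}y^{-1-2\alpha}$. Sum over $(i,o)$, and choose $M$ so that also $EV^5\le C$. Since $|\mathcal S|\le M$ and $1+2\alpha<5$, the tail bound for $\Gamma$ follows. ∎

**Proof of Theorem 2.** Constants may now depend on the fixed model and on $\kappa$. We reveal roughly how close each error is to an endpoint, and then offset a change in $\theta$ by a change in $g$. The prior and the integration by parts in Step 3 come from the van Trees method (Gill and Levit, 1995).

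*Step 1: labels.* Take a smooth dyadic partition $\sum_k\omega_k^2=1$ on $(e,e')$. For $k\ne0$, the function $\omega_k$ is supported at distances between $\tau_k/2$ and $2\tau_k$ from a finite endpoint $e_k$, with $|\omega_k'|\le C/\tau_k$ and $\int\omega_k^2\ge c\tau_k$. The function $\omega_0$ vanishes near the finite endpoints and equals one outside small neighbourhoods of them. Set $\tau_0=1$ and $e_0=e$.

Give observation $i$ a label $k_i$, with $P(k_i=k|\epsilon_i)=\omega_k^2(\epsilon_i)$, and reveal the labels to the statistician. Given $k_i=k$, the error has the continuously differentiable density $f_k\propto\omega_k^2f$. Define the location and scale scores

$$\psi_i=(f_{k_i}'/f_{k_i})(\epsilon_i),\qquad\zeta_i=1+(\epsilon_i-e_{k_i})\psi_i.$$

Both have conditional mean zero. By C2, $f$ varies by a bounded factor on the support of $\omega_k$ for $k\ne0$, and $f_0$ has finite information for location and scale. Hence

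$$E[\psi_i^2|k_i]\le C\tau_{k_i}^{-2},\qquad E[\zeta_i^2|k_i]\le C,\qquad P(\tau_{k_i}\le y)\le Cy^\alpha\quad(y>0).\tag{17}$$

*Step 2: the prior.* Put $h=h_n$ and $t=h^s$. Fix a unit vector $\iota$, and consider $\theta=\theta_0+v\iota$ for $0\le v\le1$. Write $U_i=T_i+Z_i^\top\theta$ and $\dot U_i=Z_i^\top\iota$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Define

$$\gamma_a(u)=c_\kappa t\sum_j\chi(u/h-j)\sum_{l=0}^Ma_{jl}(u/h-j)^l.$$

Here $M$ comes from Lemma 4, and $j$ runs over $J\asymp1/h$ integers, enough for the bumps to sum to one at all possible index values. Let the $a_{jl}$ be independent with density $\phi(a)=\cos^2(\pi a/2)$ on $[-1,1]$. For small $c_\kappa>0$ we have $\|\gamma_a\|_s\le\kappa$. Take $g=g_0+\gamma_a$.

*Step 3: the derivative of the mixture.* Condition on all $(X_i,k_i)$. Let $p_v(a,y)$ be the joint density of $a$ and the responses, and put $\bar p_v(y)=\int p_v(a,y)\,da$. The density $p_v$ is continuously differentiable in $(v,a)$. With $\sigma_i=\sigma_0(U_i)$,

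$$\partial_vp_v=-p_v\sum_i\sigma_i^{-1}\big(z_i\psi_i+\dot U_i\sigma_0'(U_i)\zeta_i\big),\qquad z_i=\dot U_i\,(g_0'+\gamma_a'+e_{k_i}\sigma_0')(U_i).$$

The $z_i$ are affine in $a$, and they and their partial derivatives are bounded.

Fix $v$. For each $j$, the points $x_i=U_i/h-j$ and $\rho_i=\tau_{k_i}/t$ satisfy (15) unconditionally, by C1, (17) and $nht^\alpha=1$. Let $P^{(j)}_z$ and $\Gamma^{(j)}$ be given by Lemma 4. Define $b_{jl}(a)$ as the coefficient of $x^l$ in $P_z^{(j)}$, divided by $c_\kappa t$. Then $\gamma_b(U_i)=\sum_j\chi(U_i/h-j)P_z^{(j)}(U_i/h-j)$. Jensen's inequality gives

$$\sum_i\frac{(z_i-\gamma_b(U_i))^2}{\tau_{k_i}^2}\le\frac{C\Sigma^2}{t^2},\qquad\Sigma^2:=\sum_j(\Gamma^{(j)})^2.\tag{18}$$

Since $\phi(\pm1)=0$, we have $\int\operatorname{div}_a(bp_v)\,da=0$. Moreover,

$$\operatorname{div}_a(bp_v)-\partial_vp_v=p_v\Big[\sum_i\frac{z_i-\gamma_b(U_i)}{\sigma_i}\psi_i+\sum_i\frac{\dot U_i\sigma_0'(U_i)}{\sigma_i}\zeta_i+\sum_j\delta_j\Big],$$

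where

$$\delta_j=\sum_l\Big(\frac{\partial b_{jl}}{\partial a_{jl}}+b_{jl}\frac{\phi'}\phi(a_{jl})\Big).$$

Given $a$, the first two sums have independent centred terms. By (17) and (18), their second moments are at most $C\Sigma^2/t^2$ and $Cn$.

Each $\delta_j$ has mean zero, by integration by parts, and depends only on the coefficient blocks $j-1$, $j$ and $j+1$. By linearity of $z\mapsto P^{(j)}_z$, both $b_{jl}$ and its partial derivatives are bounded by $C\Gamma^{(j)}/t$. As $\int\phi'^2/\phi<\infty$, the third sum also has second moment at most $C\Sigma^2/t^2$. We conclude that

$$\int|\partial_v\bar p_v(y)|\,dy\le C\big(\Sigma/t+\sqrt n\big).\tag{19}$$

*Step 4: averaging over covariates and labels.* Put $y_0=J^{1/(1+2\alpha)}$. The tail bound of Lemma 4 gives

$$E\Sigma\le\Big(\sum_jE\min(\Gamma^{(j)},y_0)^2\Big)^{1/2}+\sum_jE(\Gamma^{(j)}-y_0)_+\le C\begin{cases}J^{1/(1+2\alpha)},&\alpha<1/2,\\ (J\log J)^{1/2},&\alpha=1/2,\\ J^{1/2},&\alpha>1/2.\end{cases}$$

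Also $\sqrt n\le t^{-1}h^{-1/2}$. The expectation of (19) is therefore at most $C/\underline r_n$, uniformly in $v$.

Integrate over $v$ from $0$ to $2c\,\underline r_n$. For small $c$, the two mixture laws of the data and labels are within total variation distance $1/2$, and both priors are supported in $\mathcal N_n(\kappa)$. The error probabilities of any test between them sum to at least $1/2$. Applying this to the test that selects the value of $\theta$ nearer to $\check\theta$ proves the theorem. ∎

**Proof of Corollary 1.** For small $\kappa$ and large $n$, conditions A1, A2, B1 and B2 hold throughout $\mathcal N_n(\kappa)$, with a larger $L$ and a slightly smaller $\mathcal I$. The centre $\theta_0$ is a preliminary estimate that satisfies A3 uniformly. Theorem 1(a) gives the upper bound, and Theorem 2 the lower bound. ∎

## B A preliminary estimator

Let $\mathcal G$ be the set of $L$-Lipschitz functions bounded by $L$, and let $\Theta$ be a compact set containing $\theta_0$. Both are taken to be known here. Let $(\tilde\theta,\tilde G)$ maximize $\sum_iG(T_i+Z_i^\top\theta)$ over $\Theta\times\mathcal G$, subject to $G(T_i+Z_i^\top\theta)\le Y_i$ for all $i$.

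**Lemma 5.** *Assume A1, A2, B1 and B2. Suppose that $X$ is bounded, $q\in\mathcal G$ and $0<\sigma_0\le L$. Suppose also that no $(\theta,G)\in\Theta\times\mathcal G$ with $\theta\ne\theta_0$ satisfies $G(U_\theta)=q(U)$ almost surely. Then $\tilde\theta-\theta_0=O_P(n^{-1/3})$.*

**Proof.** Write $\Delta=\tilde G(U_{\tilde\theta})-q(U)$, and let $E$ integrate over a new observation. The functions $X\mapsto G(U_\theta)$ have sup-norm $\varepsilon$-nets of size $\exp(C/\varepsilon)$. A class with finite bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5). Since $(\theta_0,q)$ is feasible, it follows that $E\Delta\ge-O_P(n^{-1/2})$.

If $E\Delta_+\ge3\varepsilon$, then some net element $H$ satisfies $H(X_i)-\varepsilon\le Y_i$ for all $i$, while $E(H(X)-\varepsilon-q(U))_+\ge\varepsilon$. For such an $H$, B1 and Jensen's inequality give

$$P(Y<H(X)-\varepsilon)\ge cE(H(X)-\varepsilon-q(U))_+^2\ge c\varepsilon^2.$$

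Thus $P(E\Delta_+\ge3\varepsilon)\le\exp(C/\varepsilon-cn\varepsilon^2)$. This tends to zero when $\varepsilon$ is a large multiple of $n^{-1/3}$. Hence $E|\Delta|=2E\Delta_+-E\Delta=O_P(n^{-1/3})$.

Compactness and the identification condition now give consistency. For $v=\theta-\theta_0$ small and $u$ in the middle half of $I^*$, let $Z$ and $Z'$ be independent draws given $U_\theta=u$. By (6), for any $G$,

$$E|q(u-Z^\top v)-G(u)|\ge cE|(Z-Z')^\top v|\ge c|v|.$$

Integrating over these $u$ gives $E|\Delta|\ge c|\tilde\theta-\theta_0|$ with probability tending to one. ∎
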